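# Optimal Timestep Complexity of Spiking Learned ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking LISTA (S-LISTA) is an unfolded sparse-recovery network in which each coefficient is a signed spike count over $T$ timesteps. Its existing guarantee requires an incoherent sensing matrix and a number of timesteps exponential in the depth. We remove both requirements and determine the optimal dependence on $T$. For $s$-sparse signals with entries bounded by $B$, the previously analyzed network, run at scale $B$, has spiking error below $2\sqrt sB/T$ at every depth and in every dimension. We then determine the best worst-case error over all S-LISTA networks, up to an absolute constant, for every normalized sensing matrix and every noise level. Without noise, this error is exactly $\sqrt sB/(2T+1)$ whenever the measurements determine the signal and $T\ge 2s+6$. Under the earlier coherence assumption, $T\ge9$ suffices. The optimal networks can be very deep. For tied weights, logarithmic depth gives noiseless error $O(1/T)$ under restricted isometry or a robust null space property.

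## 1 Introduction

A sparse vector can be reconstructed from far fewer linear measurements than it has coordinates. Learned ISTA (LISTA) does this with a fixed number of trainable affine and soft-thresholding layers (Gregor & LeCun, 2010). For incoherent sensing matrices, suitable parameters make its error decay geometrically with depth (Chen et al., 2018).

Spiking implementations aim to replace the multiplications in these layers by occasional additions. Anonymous (2026) introduced S-LISTA, which simulates each soft-threshold by two integrate-and-fire neurons for $T$ timesteps. The main theorem of that work bounds the resulting error using a global Lipschitz constant for each layer. Its timestep budget grows exponentially with depth, and it covers neither saturated neurons nor the tied weights used in that work's image experiments.

Since $T$ controls both latency and spike count, we ask how many timesteps the architecture actually needs. We work with the exact form of the spiking unit, a quantizer with an enlarged dead zone. The extra dead zone absorbs the interference caused by earlier rounding errors. The same quantizer also lets a single coordinate act as a finite-state controller for the rest of the network.

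We prove three results. First, under the hypotheses of the earlier theorem, the spiking error is bounded independently of depth and dimension, with a sharp constant. Second, we find the minimax error of the architecture. This replaces incoherence by a necessary and sufficient condition and shows that the first bound is optimal up to a factor of about four. Third, we give guarantees for tied weights that allow saturation and apply with $O(s\log(eD/s))$ Gaussian measurements in dimension $D$.

## 2 Related Work

**Thresholding and deep unfolding.** Coherence analyses of iterative thresholding include Maleki (2009) and Jiao et al. (2017). Our first proof builds on the support-containment induction of Chen et al. (2018). Decreasing thresholds give linear convergence under restricted eigenvalue or isometry conditions (Xiao & Zhang, 2013; Yang et al., 2019), and we borrow the false-positive count of Yang et al. Colbrook et al. (2022) obtain geometric convergence of unrolled networks under robust null space conditions. These analyses do not treat iterates confined to $2T+1$ levels. Soltanalian (2026) studies quantized residual networks, for which the generic bound on state rounding grows with depth unless error feedback is added. We add no error feedback.

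**Spiking networks for sparse recovery.** The closest result is Theorem 3.1 of Anonymous (2026), restated below. Tang et al. (2017) and Chou et al. (2019) analyze long-run firing rates of recurrent networks. Fang et al. (2026) use the name S-LISTA for a different architecture, which accumulates spikes across layers and reads out membrane potentials. Their error bound is computed from the true support and the emitted spikes, and our lower bound does not apply to their continuous readout. The description of a firing rate as a clipped staircase is standard in network conversion (Li et al., 2021).

**Optimal recovery and finite-state networks.** We measure the effect of noise by the diameter of information (Micchelli & Rivlin, 1977). Our lower bounds are elementary, and the main work is to attain them within S-LISTA. The construction uses the familiar evaluation of a disjunction of conjunctions by a bounded-width branching program; see Barrington (1989) for this model. Kong et al. (2025) study the expressivity of Heaviside networks with input skip connections. In S-LISTA there are no biases or auxiliary neurons, and the recurrent weights are determined by the input weights.

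## 3 Method

**Notation.** Write $[N]=\{1,\dots,N\}$ and $\operatorname{sign}(0)=0$. The columns of $G$ and $W$ are $g_i$ and $w_i$, and $v_S$ is the restriction of $v$ to $S$. Soft-thresholding is $\mathcal T_\theta(z)=\operatorname{sign}(z)(|z|-\theta)_+$. Scalar maps act coordinatewise.

### 3.1 Motivation

Let $G\in\mathbb R^{m\times D}$ have unit columns, with $m<D$. Fix $s\in[D]$, $B>0$ and $\delta\ge0$. We observe $y=Gc^\star+\varepsilon$, where

$$
(c^\star,\varepsilon)\in\mathbb X:=\Sigma\times\{\varepsilon:\|\varepsilon\|_1\le\delta\},\qquad \Sigma:=\{v:\|v\|_0\le s,\ \|v\|_\infty\le B\}.
$$

The generalized coherence $\mu$ is the minimum of $\max_{i\ne j}|w_i^\top g_j|$ over matrices $W$ with $w_i^\top g_i=1$ for all $i$. Taking $W=G$ shows $\mu\le1$. Let $C_G$ be the least value of $\max_{a,b}|W_{ab}|$ among the minimizers, and let $\mathcal X(G)$ be the set of minimizers attaining it. The LISTA network of Chen et al. (2018) starts at $\hat c^{(0)}=0$ and iterates

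$$
\hat c^{(k+1)}=\mathcal T_{\theta^{(k)}}\big(\hat c^{(k)}+W^{(k)\top}(y-G\hat c^{(k)})\big)
$$

with

$$
W^{(k)}\in\mathcal X(G),\qquad \theta^{(k)}=\mu\sup_{\mathbb X}\|\hat c^{(k)}-c^\star\|_1+C_G\delta. \tag{1}
$$

It converges linearly to a noise floor when $\gamma:=(2s-1)\mu<1$. We want to know how much accuracy is lost when its activations become spike counts.

### 3.2 Spiking LISTA

**Spike-based thresholding.** An integrate-and-fire neuron with constant input $x$ starts at potential zero. At each timestep it adds $x$ to its potential. If the result strictly exceeds one, it spikes and subtracts one. Let $f_T(x)$ be its spike count over $T$ timesteps, divided by $T$. The signed unit with scale $M>0$ is

$$
\mathcal T^{\rm snn}_{\theta,M,T}(z)=Mf_T\Big(\frac{z-\theta}{M}\Big)-Mf_T\Big(\frac{-z-\theta}{M}\Big).
$$

**The network.** A depth-$K$ S-LISTA network (Anonymous, 2026) starts at $c^{(0)}=0$ and iterates

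$$
c^{(k+1)}=\mathcal T^{\rm snn}_{\theta^{(k)},M^{(k)},T}\big(c^{(k)}+W^{(k)\top}(y-Gc^{(k)})\big),\qquad 0\le k<K. \tag{2}
$$

Its parameters are $W^{(k)}\in\mathbb R^{m\times D}$, $\theta^{(k)}\ge0$ and coordinate scales $M_i^{(k)}>0$.

**The earlier guarantee.** Assume $\gamma<1$ and (1). Theorem 3.1 of Anonymous (2026) chooses a common scale $\overline M_\epsilon\ge B$ and proves, for $1\le k\le K$,

$$
\|c^{(k)}-c^\star\|_2\le sB\gamma^k+\frac{2sC_G\delta}{1-\gamma}+\epsilon
\quad\text{if}\quad
T\ge\frac{\sqrt D\,\overline M_\epsilon}{\epsilon}\sum_{j=0}^{K-1}\bar q^{\,j}. \tag{3}
$$

Here $\bar q=\sqrt{D(D-1)}\,\mu$, which always exceeds one (Section 4.1).

### 3.3 Theoretical analysis

All three theorems concern the unmodified iteration (2). Their proofs are in Appendix A.

**S-LISTA convergence.** We first keep the hypotheses, weights and thresholds of (3).

**Theorem 3.1 (Depth-uniform approximation).** *Assume $\gamma<1$, use the parameters (1), and let all scales equal some $M\ge B$. For all $T\ge1$, $k\ge0$ and $(c^\star,\varepsilon)\in\mathbb X$, we have $\operatorname{supp}c^{(k)}\subseteq\operatorname{supp}c^\star$,*

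$$
\|c^{(k)}-\hat c^{(k)}\|_2\le\frac{\sqrt s\,M}{(1-(s-1)\mu)\,T}<\frac{2\sqrt s\,M}{T}, \tag{4}
$$

*and*

$$
\|c^{(k)}-c^\star\|_2\le\sqrt s\,B\gamma^k+\frac{2\sqrt s\,C_G\delta}{1-\gamma}+\frac{2\sqrt s\,M}{T}. \tag{5}
$$

With $M=B$, the choice $T=\lceil2\sqrt sB/\epsilon\rceil$ gives the conclusion of (3) at all depths simultaneously. This budget does not depend on the dimension, the noise or the gap $1-\gamma$. The first inequality in (4) is sharp (Section 4.2).

**Optimal accuracy.** We next optimize over the whole architecture. Define

$$
E_T:=\inf_{K,\,(W^{(k)},\theta^{(k)},M^{(k)})_k}\ \sup_{\mathbb X}\|c^{(K)}-c^\star\|_2,
$$

and let

$$
\omega:=\sup\{\|v-v'\|_2:\ v,v'\in\Sigma,\ \|G(v-v')\|_1\le2\delta\}
$$

be the largest distance between two signals that can produce the same observation.

**Theorem 3.2 (Minimax error of S-LISTA).** *Let $G$ be any matrix with unit columns.*

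*(a) For every $\delta\ge0$ and $T\ge5$,*

$$
\max\Big\{\frac\omega2,\ \frac{\sqrt s\,B}{2T+1}\Big\}\le E_T\le\omega+\frac{\sqrt{s+3}\,B}{2T-6}. \tag{6}
$$

*The lower bound holds for every $T\ge1$.*

*(b) If $\delta=0$, $G$ is injective on $s$-sparse vectors, and $T\ge8+2(s-1)\mu$, then*

$$
E_T=\frac{\sqrt s\,B}{2T+1}. \tag{7}
$$

*The infimum is attained by a network whose output is supported in $\operatorname{supp}c^\star$.*

The two sides of (6) differ by a factor of less than eight. Injectivity is necessary even for $E_T\to0$, since otherwise $\omega>0$. The condition on $T$ in (b) always holds for $T\ge2s+6$. If $\gamma<1$, then $G$ is injective on $s$-sparse vectors and $(s-1)\mu<1/2$, so (7) holds for all $T\ge9$.

The upper bounds are existence results. Their networks enumerate supports and quantization cells, and they rely on exact arithmetic. Theorems 3.1 and 3.3 give shallow networks under stronger assumptions on $G$.

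**Tied weights.** Let $\delta_{3s}=\max_{|S|\le3s}\|G_S^\top G_S-I\|_2$ be the restricted isometry constant. The $\ell_2$-robust null space property with constants $0<\rho<1$ and $\kappa>0$ requires

$$
\|v_S\|_2\le\rho\,\|v_{S^c}\|_1/\sqrt s+\kappa\|Gv\|_2\qquad\text{for all }v\text{ and all }|S|\le s. \tag{8}
$$

**Theorem 3.3 (Tied weights beyond coherence).** *Let $W^{(k)}=\beta G$ and let all scales equal $M\ge B$. The columns of $G$ need not be normalized. For each $T\ge1$ there are thresholds, independent of the input, such that the following hold for all $k\ge0$, $c^\star\in\Sigma$ and $\|\varepsilon\|_2\le\delta$.*

*(a) If $\delta_{3s}<1/2$ and $\beta=1$, then $\|c^{(k)}\|_0<2s$ and*

$$
\|c^{(k)}-c^\star\|_2\le\sqrt s\,B(2\delta_{3s})^k+\frac{3\delta}{1-2\delta_{3s}}+\frac{2\sqrt s\,M}{T}.
$$

*(b) If (8) holds and $0<\beta\le\|G\|_2^{-2}$, then, with $\zeta=\beta(1-\rho)^2/(288\kappa^2)$,*

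$$
\|c^{(k)}-c^\star\|_2\le R_k:=\max\Big\{\sqrt s\,B\Big(1-\frac\zeta6\Big)^k,\ \frac{72\kappa\delta}{1-\rho},\ \frac{\sqrt s\,M}{2\zeta T}\Big\}.
$$

A matrix with independent $\mathcal N(0,1/m)$ entries has $\delta_{3s}\le1/4$ with high probability when $m\ge Cs\log(eD/s)$, for an absolute constant $C$ (Foucart & Rauhut, 2013, Chapter 9). In the noiseless case, part (a) with $M=B$ then reaches the optimal order $\sqrt sB/T$ in $O(\log T)$ layers.

## 4 Examples and Results

### 4.1 Timestep budgets

For $W\in\mathcal X(G)$, the matrix $W^\top G$ has trace $D$ and rank at most $m$. Hence $D+\bar q^2\ge\|W^\top G\|_F^2\ge D^2/m$, so

$$
\bar q^2\ge D(D-m)/m>1.
$$

When $D\ge2m$, this also shows that $\gamma<1$ forces $m>(2s-1)^2/2$.

Table 1 evaluates the bounds at $D=128$, $m=64$, the dimensions of the synthetic experiment of Anonymous (2026).

*Table 1: Timestep budgets for tolerance $\epsilon$, with $\delta=0$. The first three rows bound the spiking term, and the last bounds the total error.*

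| Result | Assumption | Timestep budget |
|---|---|---|
| Earlier bound (3), $K=16$ | $\gamma<1$ | at least $2^{56}B/\epsilon$ |
| Theorem 3.1, any depth | $\gamma<1$ | $\lceil2\sqrt sB/\epsilon\rceil$ |
| Theorem 3.3(a), any depth | $\delta_{3s}<1/2$ | $\lceil2\sqrt sB/\epsilon\rceil$ |
| Theorem 3.2(b), small $\epsilon$ | injectivity | $\lceil\sqrt sB/(2\epsilon)-1/2\rceil$, also necessary |

### 4.2 A worst-case dictionary

Let $D\ge2s+1$, and let the columns of $G$ form a regular simplex in $\mathbb R^{D-1}$. Since $\sum_jg_j=0$, the constraint $w_i^\top g_i=1$ forces $\sum_{j\ne i}w_i^\top g_j=-1$. Thus $\mu=1/(D-1)$, and every $W\in\mathcal X(G)$ has $w_i^\top g_j=-\mu$ for $i\ne j$.

Take $\delta=0$, $M=B$ and $T\ge2$. Let $c^\star$ have $s$ nonzero entries, all equal to $b=M/((1-(s-1)\mu)T)\le B$. At state zero, the preactivation is $M/T$ on the support and has modulus $s\mu b\le M/T$ elsewhere. By Lemma 1 below, no neuron ever spikes. Since $\hat c^{(k)}\to c^\star$, the left side of (4) tends to $\sqrt s\,b$, which is exactly the stated bound.

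### 4.3 Operation count

Each spike adds or subtracts one scaled column of $I-W^{(k)\top}G$. Under Theorem 3.1, a layer emits at most $sT$ spikes, and each column has at most $D-1$ nonzero entries. The recurrent products therefore need at most $(K-1)sT(D-1)$ additions. For dense weights, this improves the bound $(K-1)DT(D-1)$ of Anonymous (2026, Theorem 3.2) by a factor $D/s$ at equal $T$.

## 5 Conclusion

The exponential timestep budget for S-LISTA is unnecessary. Under the original assumptions, $\lceil2\sqrt sB/\epsilon\rceil$ timesteps suffice at every depth. For every identifiable noiseless problem and $T\ge8+2(s-1)\mu$, the best possible error is exactly $\sqrt sB/(2T+1)$. For smaller $T\ge5$, or with noise, we determine it up to an absolute constant. Whether shallow networks can attain the exact constant remains open. Our results concern explicit parameter choices and make no claim about what training finds.

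## A Proofs for the Theoretical Analysis

**Lemma 1 (Exact spiking threshold).** *Let $\theta\ge0$, $\Delta=M/T$ and $x=\mathcal T^{\rm snn}_{\theta,M,T}(z)$. Then*

$$
x=\Delta\operatorname{sign}(z)\,\#\{p\in[T]:|z|>\theta+p\Delta\}. \tag{9}
$$

*Consequently, for every $c\in[-M,M]$:*

*(i) $|x|\le|z|$, and $x=0$ exactly when $|z|\le\theta+\Delta$;*

*(ii) $|x-c|\le|\mathcal T_\theta(z)-c|+\Delta$;*

*(iii) $(z-x)x\ge\theta|x|$ and $(z-x)(x-c)\ge-(\theta+\Delta)|x-c|$.*

*Proof.* A neuron with input $a\le0$ never spikes, and one with $a>1$ always spikes. For $0<a\le1$, induction shows that the potential lies in $(0,1]$ after each timestep. The spike count is $Ta$ minus the final potential, so it equals $\lceil Ta\rceil-1$. In all cases the count is $\#\{p\in[T]:Ta>p\}$. This proves (9) and (i).

By (9), $x$ is within $\Delta$ of the projection of $\mathcal T_\theta(z)$ onto $[-M,M]$. This projection is nonexpansive and fixes $c$, which gives (ii).

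If $x\ne0$, then $z-x$ has the sign of $x$ and modulus greater than $\theta$. If $|x|<M$, then $|z-x|\le\theta+\Delta$. If $|x|=M$, then $x-c$ is zero or has the sign of $x$. These facts give (iii). □

### A.1 Proof of the depth-uniform bound

*Proof of Theorem 3.1.* Let $S=\operatorname{supp}c^\star$ and $H^{(k)}=I-W^{(k)\top}G$. This matrix has zero diagonal, and its other entries have modulus at most $\mu$. Denote the preactivations of LISTA and S-LISTA by $\hat z^{(k)}$ and $z^{(k)}$.

We first treat LISTA, following Chen et al. (2018). Since

$$
\hat z^{(k)}-c^\star=H^{(k)}(\hat c^{(k)}-c^\star)+W^{(k)\top}\varepsilon,
$$

(1) gives $\|\hat z^{(k)}-c^\star\|_\infty\le\theta^{(k)}$. Hence $|\hat c_i^{(k+1)}|\le|c_i^\star|$ for every $i$. All LISTA iterates are therefore supported in $S$ and bounded by $B$.

Put $a_k=\sup_{\mathbb X}\|\hat c^{(k)}-c^\star\|_\infty$. Then $\theta^{(k)}\le s\mu a_k+C_G\delta$, and

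$$
a_{k+1}\le(s-1)\mu a_k+C_G\delta+\theta^{(k)}\le\gamma a_k+2C_G\delta.
$$

Thus $a_k\le B\gamma^k+2C_G\delta/(1-\gamma)$.

Now set $\Delta=M/T$ and $b=\Delta/(1-(s-1)\mu)$. The condition $\gamma<1$ gives

$$
s\mu b\le\Delta,\qquad (s-1)\mu b+\Delta=b,\qquad b<2\Delta.
$$

We prove by induction that $c^{(k)}$ is supported in $S$ and $\|c^{(k)}-\hat c^{(k)}\|_\infty\le b$. Both statements hold at $k=0$. For the inductive step, note that $z^{(k)}-\hat z^{(k)}=H^{(k)}(c^{(k)}-\hat c^{(k)})$.

For $i\notin S$,

$$
|z_i^{(k)}|\le\theta^{(k)}+s\mu b\le\theta^{(k)}+\Delta,
$$

so $c_i^{(k+1)}=0$ by Lemma 1(i). For $i\in S$, apply Lemma 1(ii) with $c=\hat c_i^{(k+1)}\in[-M,M]$. Because $\mathcal T_\theta$ is nonexpansive,

$$
|c_i^{(k+1)}-\hat c_i^{(k+1)}|\le|z_i^{(k)}-\hat z_i^{(k)}|+\Delta\le(s-1)\mu b+\Delta=b.
$$

This completes the induction. Both error vectors have at most $s$ nonzero entries, so (4) and (5) follow. □

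### A.2 Codebook decoder construction

Fix $T\ge5$ and set

$$
J=\lfloor(T-3)/2\rfloor\ge1,\qquad \mathcal D=\{-T,\dots,T\}^{D-1},\qquad \mathcal Q=\{-J,\dots,J\}\times\mathcal D.
$$

Vectors in $\mathcal D$ are indexed by $2,\dots,D$. Call a set *polyhedral* if it is a finite, possibly empty, union of compact convex polytopes.

**Theorem A.1 (Codebook decoders).** *Let $(P_q)_{q\in\mathcal Q}$ be polyhedral subsets of $\mathbb R^m$ with $P_{-q}=-P_q$, and let $Y=\bigcup_qP_q$. Suppose that for some $\eta>0$, every $y\in Y$ with $\|y\|_\infty\le\eta$ lies in $P_0$. Then, for any $\Delta_1^*,\dots,\Delta_D^*>0$, some network (2) with $T$ timesteps maps each $y\in Y$ to a vector $(\Delta_i^*q_i)_{i\in[D]}$ with $y\in P_q$.*

We describe the state of the network, build four kinds of layer, and combine them in two lemmas.

**State.** All thresholds are zero. Put

$$
N(x)=\operatorname{sign}(x)\,\#\{p\in[T]:|x|>p\}.
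$$

By (9), a coordinate with *step* $\Delta=M_i/T$ outputs $\Delta$ times the *count* $N(z_i/\Delta)$. Each layer may choose its steps freely. A count survives a slight decrease of its step, because

$$
N(an)=n\qquad\text{for integers }|n|\le T\text{ and }1<a\le1+1/T. \tag{10}
$$

Coordinate 1 is the controller, with count $n$ and step $h$. The other coordinates have counts $d\in\mathcal D$ and steps $\phi_i\Gamma$. Choose the constants $\phi_i>0$ so that

$$
\Phi d:=\sum_{i\ge2}\phi_id_ig_i
$$

is injective on $\mathcal D$. This is possible because each pair $d\ne d'$ excludes only a proper linear subspace of choices of $\phi$.

Fix $R\ge\eta$ with $Y\subseteq[-R,R]^m$. We will keep $\Gamma$ so large that

$$
\text{every nonzero entry of }\Gamma\Phi(d-d')\text{ exceeds }2R\text{ in modulus, for all }d,d'\in\mathcal D. \tag{11}
$$

With $r=y-\Gamma\Phi d$, the residual is $r-hng_1$. The controller's preactivation is therefore

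$$
z_1=h(1-w_1^\top g_1)\,n+w_1^\top r. \tag{12}
$$

Each layer below divides $\Gamma$ by $a_0=1+1/(2T)$. Unless stated otherwise it has $w_i=0$ for $i\ge2$, so it preserves $d$ by (10). We write $h'$ for the new controller step.

For fixed $\Gamma$, the vector $r$ is bounded over $(y,d)\in Y\times\mathcal D$, so all limits below are uniform on this set. Every layer is an odd function of $(y,n,d)$.

**Scale$(a)$.** Take $w_1=0$ and $h'=h/a$, where $a>0$. This maps $n$ to $N(an)$. With $p=T-3/2$, we use three instances.

- *Down* is Scale$(1-1/(2T))$. It maps $n$ to $n-1$ for $1\le n\le T$.
- *Up* is Scale$(1+1/p)$. It maps $T-1$ to $T$ and fixes the other nonnegative counts.
- *Merge* is Scale$(1-1/p)$ followed by Scale$(1+2/p)$. It maps $T$ to $T-1$, maps $T-1$ to $T-2$, and fixes each $n$ with $T/2<n\le T-2$.

To verify Merge, observe that its first layer subtracts two from $T-1$ and $T$, and subtracts one from the other listed counts. The results lie in $(p/2,p)$, where the second layer adds one.

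**Test$(u,b,d^\circ)$.** Here $u\in\mathbb R^m$, $b\in\mathbb R$ and $d^\circ\in\mathcal D$. For small $\lambda>0$, take $w_1=\lambda u$ and

$$
Th'=(T-1)h(1-\lambda u^\top g_1)+\lambda(b-\Gamma u^\top\Phi d^\circ).
$$

As $\lambda\to0$, we have $z_1/h'\to nT/(T-1)$. For small enough $\lambda$, therefore, $h'\ge h/2$, every nonnegative count other than $T-1$ is fixed, and $T-1$ maps to $T-1$ or $T$. When $n=T-1$, equation (12) gives

$$
z_1-Th'=\lambda\big[u^\top(y-\Gamma\Phi(d-d^\circ))-b\big].
$$

So $T-1$ is promoted to $T$ exactly when $u^\top(y-\Gamma\Phi(d-d^\circ))>b$.

**Load$(l,\tau,\varsigma)$.** Here $l\in[m]$, $\tau>0$ and $\varsigma\in\{\pm1\}$. This operation preserves the sign of a nonzero count. A zero count stays zero if $|r_l|\le\tau$, and otherwise acquires the sign $\varsigma\operatorname{sign}(r_l)$.

To realize it, let $w_1$ be $\varsigma h'/\tau$ times the $l$-th basis vector. Then

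$$
\frac{z_1}{h'}=\frac h{h'}\chi n+\frac{\varsigma r_l}{\tau},\qquad \chi=1-\frac{\varsigma h'G_{l1}}{\tau}.
$$

This has the required effect at $n=0$. Fix a large $h'$, so that $\chi\le-1$ if $\varsigma G_{l1}>0$ and $\chi\ge1$ otherwise. For all sufficiently large $h$, a nonzero $n$ then maps to $T\operatorname{sign}(\chi n)$.

If $\varsigma G_{l1}>0$, we cancel the sign change by a preceding layer with $w_1=2g_1$ and $h'=h/(2T)$. In that layer, $z_1/h'=-2Tn+4Tg_1^\top r/h$. For large $h$ it fixes zero and reverses the sign of every other count.

**Transfer$(i)$.** For $i\ge2$, take $w_1=0$, $h'=2Th$ and $w_i=-(\phi_i\Gamma/h)g_1$. The controller count becomes zero, and count $i$ becomes

$$
N\big(a_0(d_i+n-g_1^\top r/h)\big).
$$

For each integer $|j|\le T$, the function $N$ equals $j$ on a neighborhood of $a_0j$. So for large $h$ the new count is $d_i+n$, provided $|d_i+n|\le T$.

**Compatibility of the steps.** Every finite list of these operations can be realized from $c^{(0)}=0$, with all final steps as large as desired. The number of layers is determined by the list and $G$, and the zero initial state is compatible with any initial steps. First choose the initial $\Gamma$ so large that (11) holds throughout and its final value is as large as desired.

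With these values of $\Gamma$ fixed, each layer has the following property. Given any required lower bound on $h'$, the layer can be realized with that bound for every sufficiently large $h$. Backward induction through the layers gives a suitable initial $h$. It therefore suffices to specify a list of operations.

**Lemma 2 (Selection).** *Let $1\le L\le J$, and let $A(d,j)\subseteq Y$ be polyhedral for $d\in\mathcal D$ and $0\le j<L$. Some list of Scale and Test operations maps $n=T$ to the least $j$ with $y\in A(d,j)$, or to $L$ if there is no such $j$.*

*Proof.* Apply Down, so that $n=T-1$. Then make one pass for each $j=0,\dots,L-1$, as follows.

1. If $j>0$, apply Up and then Down.
2. For each $d^\circ\in\mathcal D$ and each constituent polytope $P$ of $A(d^\circ,j)$, describe $P$ by finitely many inequalities $u^\top x\le b$, including all the inequalities $\pm x_l\le R$. Apply Test$(u,b,d^\circ)$ for each inequality of $P$, and then apply Merge once.

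Consider the tests for one polytope, starting from $n=T-1$. If $d=d^\circ$, no promotion occurs exactly when $y\in P$. If $d\ne d^\circ$, some entry $l$ of $\Phi(d-d^\circ)$ is nonzero. By (11), one of the two tests for $\pm x_l\le R$ forces a promotion, and which one does so is independent of $\Gamma$. After Merge, the count is thus $T-2$ if $d=d^\circ$ and $y\in P$, and $T-1$ otherwise.

A count in $(T/2,T-2]$ is unchanged by step 2 and lowered by one in step 1. Step 1 fixes $T-1$. Hence, after pass $j$, an input whose first match was in pass $j_0\le j$ has count $T-2-(j-j_0)$, and an unmatched input has count $T-1$. These counts are at least $T-1-J>T/2$, so every use of Merge is valid.

After the last pass, the count is $T-1-L$ plus the desired value. Apply Down $T-1-L$ times. □

**Lemma 3 (Signed selection).** *Let $A(d,t)\subseteq Y$ be polyhedral for $d\in\mathcal D$ and integers $|t|\le J$, with $A(-d,-t)=-A(d,t)$. There is a list of operations that preserves $d$ and has the following property. If $n=0$, $\|y\|_\infty>\eta$ and $y\in\bigcup_tA(d,t)$, then the final count $t$ satisfies $y\in A(d,t)$.*

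*Proof.* Define a reference sign $\sigma(y,d)$. If $d\ne0$, it is the sign of the first nonzero entry of $-\Phi d$. If $d=0$, it is the sign of the first entry of $y$ with modulus above $\eta$. This function is odd and does not depend on $\Gamma$.

Let Seed$(\varsigma)$ consist of Load$(l,R,\varsigma)$ for $l=1,\dots,m$, then Load$(l,\eta,\varsigma)$ for $l=1,\dots,m$, and finally Scale$(2T)$. By (11), $|r_l|>R$ exactly when $(\Phi d)_l\ne0$, and in that case $r_l$ has the sign of $-(\Phi d)_l$. So Seed$(\varsigma)$ maps zero to $\varsigma\sigma T$ and maps $n\ne0$ to $T\operatorname{sign}(n)$.

Use the following list.

1. Apply Seed$(+1)$.
2. Apply Lemma 2 with $L=1$ and the sets $A_-(d)=\bigcup_{t\le0}A(d,t)$.
3. Apply Seed$(-1)$.
4. Apply Lemma 2 with $L=J$ and the sets $A(d,0),\dots,A(d,J-1)$.

By oddness we may assume $\sigma=1$, so step 1 gives $n=T$.

If $y\notin A_-(d)$, steps 2 and 3 give $1$ and then $T$. Some $t\in[J]$ satisfies $y\in A(d,t)$, and step 4 returns the least such $t$.

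If $y\in A_-(d)$, steps 2 and 3 give $0$ and then $-T$. In this case $-y\in A(-d,j)$ for some $0\le j\le J$. By oddness, step 4 returns $-j$ for the least such $j$, and $y\in A(d,-j)$. □

*Proof of Theorem A.1.* If $\|y\|_\infty\le\eta$, every operation preserves the zero state, which is a valid output. Assume from now on that $\|y\|_\infty>\eta$.

Run through the pairs $(i,p)\in\{2,\dots,D\}\times[T]$ in lexicographic order. For $q\in\mathcal Q$, define

$$
\pi_{i,p}(q)=\big(q_2,\dots,q_{i-1},\ \operatorname{sign}(q_i)\min\{|q_i|,p-1\},\ 0,\dots,0\big),
$$

$$
t_{i,p}(q)=\operatorname{sign}(q_i)\mathbf 1\{|q_i|\ge p\}.
$$

We maintain the invariant that, before stage $(i,p)$, we have $n=0$ and $d=\pi_{i,p}(q)$ for some $q$ with $y\in P_q$. This holds initially.

At stage $(i,p)$, apply Lemma 3 to

$$
A(d,t)=\bigcup\{P_q:\ \pi_{i,p}(q)=d,\ t_{i,p}(q)=t\}.
$$

These sets have the required symmetry, and the invariant gives $y\in\bigcup_tA(d,t)$. Afterwards there is a possibly different $q$ with $y\in P_q$, $d=\pi_{i,p}(q)$ and $n=t_{i,p}(q)$. In particular $|d_i+n|\le T$, and Transfer$(i)$ establishes the invariant for the next stage.

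After the last stage, $n=0$ and $y\in P_{(t,d)}$ for some $t$. One more application of Lemma 3, with $A(d,t)=P_{(t,d)}$, gives $y\in P_{(n,d)}$.

Realize this list with final steps $\Delta_i>\Delta_i^*$. Append $K'$ layers with $W=0$, each of which divides step $i$ by $(\Delta_i/\Delta_i^*)^{1/K'}$. For large $K'$, equation (10) shows that all counts are preserved. The steps are now the prescribed ones. □

### A.3 Proof of the minimax theorem

*Proof of Theorem 3.2.* **Lower bounds.** Suppose $v,v'\in\Sigma$ and $\|G(v-v')\|_1\le2\delta$. Both signals can produce the observation $G(v+v')/2$, so any decoder errs by at least $\|v-v'\|_2/2$ on one of them. Hence $E_T\ge\omega/2$.

For a fixed network, each output coordinate takes at most $2T+1$ values. Open intervals of radius $B/(2T+1)$ around these values have total length at most $2B$, so they cannot cover the closed interval $[-B,B]$. Choose an uncovered value $c_i^\star$ for each $i\in[s]$, and set the other coordinates and the noise to zero. The error is at least $\sqrt sB/(2T+1)$.

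**Small observations.** Both upper bounds use the following fact. If $y=Gv$ with $v\in\Sigma$ supported on $S$, then $G_S^\dagger y$ is another preimage supported on $S$. There are finitely many supports, so its norm is at most $C\|y\|_\infty$, with $C$ depending only on $G$. Thus every sufficiently small $y\in G\Sigma$ has a correspondingly small preimage in $\Sigma$.

**Upper bound in (a).** Let $\Delta_1^*=2B/(2J+1)$, and let $\Delta_i^*=2B/(2T+1)$ for $i\ge2$. Define

$$
P_q=\{Gv+\varepsilon:\ (v,\varepsilon)\in\mathbb X,\ |v_i-\Delta_i^*q_i|\le\Delta_i^*/2\text{ for all }i\}.
$$

These sets are polyhedral, satisfy $P_{-q}=-P_q$, and cover all possible observations. The condition near zero in Theorem A.1 holds with $v=0$ when $\delta>0$, and by the preceding fact when $\delta=0$.

The resulting network outputs $c=(\Delta_i^*q_i)_i$ with $y\in P_q$. Let $v$ witness this membership. Then $\|v-c^\star\|_2\le\omega$. Moreover, $v_i=0$ forces $q_i=0$, and $2J+1\ge T-3$. Therefore

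$$
\|c-v\|_2^2\le\frac{(s-1)B^2}{(2T+1)^2}+\frac{B^2}{(T-3)^2}\le\frac{(s+3)B^2}{(2T-6)^2}.
$$

The triangle inequality proves (6).

**Upper bound in (b).** The loss in (a) comes from the controller having only $2J+1$ output levels. We remove it by storing in the controller a small correction to a linear estimate.

Let $\Delta=2B/(2T+1)$ and $\Lambda=1+(s-1)\mu$. Let $w$ be the first column of a matrix in $\mathcal X(G)$, and set

$$
\xi(y,d)=w^\top\Big(\frac y\Delta-\sum_{i\ge2}d_ig_i\Big).
$$

For $(t,d)\in\mathcal Q$, let $P_{(t,d)}$ consist of all $y=Gv$ with $v\in\Sigma$ for which some integer vector $q=(q_1,d)$ with $|q_1|\le T$ satisfies

$$
\|v-\Delta q\|_\infty\le\frac\Delta2,\qquad
\Big|\frac t2+\xi(y,d)-q_1-\frac{\operatorname{sign}(q_1)}2\Big|\le\frac14. \tag{13}
$$

These sets are polyhedral and have the required symmetry. Sufficiently small $y\in G\Sigma$ lie in $P_0$, by taking $q=0$ and a small preimage $v$.

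The sets also cover $G\Sigma$. Given $v\in\Sigma$, choose $q\in\{-T,\dots,T\}^D$ satisfying the first inequality in (13). Then $v/\Delta-q$ is $s$-sparse with entries at most $1/2$ in modulus. Since $w^\top g_1=1$ and $\mu\le1$,

$$
|\xi(y,d)-q_1|=|w^\top G(v/\Delta-q)|\le\Lambda/2.
$$

Let $t$ be an integer nearest to $2(q_1-\xi(y,d))+\operatorname{sign}(q_1)$. It satisfies the second inequality in (13), and $|t|\le\Lambda+3/2\le(T-3)/2$. Hence $|t|\le J$.

For $0<\lambda\le1/T$, apply Theorem A.1 with $\Delta_1^*=\Delta/(2\lambda)$ and $\Delta_i^*=(1+\lambda)\Delta$ for $i\ge2$. Its output counts $(t,d)$ satisfy (13) for some $v$ and $q$. Injectivity gives $v=c^\star$.

Append one layer with zero threshold, all steps equal to $\Delta$, $w_1=(1-\lambda)w$, and $w_i=0$ for $i\ge2$. By (10) it preserves $d$. Its first preactivation satisfies

$$
\frac{z_1}\Delta=\frac t2+(1-\lambda)\,w^\top\Big(\frac y\Delta-(1+\lambda)\sum_{i\ge2}d_ig_i\Big)=\frac t2+\xi(y,d)+O(\lambda),
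$$

uniformly over $G\Sigma\times\mathcal D$. Fix $\lambda$ so that the last term has modulus below $1/4$. By (13), $z_1/\Delta$ is at distance less than $1/2$ from $q_1+\operatorname{sign}(q_1)/2$, so $N(z_1/\Delta)=q_1$.

The output is therefore $\Delta q$. By (13), it is supported in $\operatorname{supp}c^\star$ and has error at most $\sqrt s\,\Delta/2=\sqrt sB/(2T+1)$. □

### A.4 Tied weights

*Proof of Theorem 3.3.* Put $S=\operatorname{supp}c^\star$, $\Delta=M/T$ and $e^{(k)}=c^{(k)}-c^\star$.

**(a)** Let $\nu=3\delta/2$ and $r_0=\sqrt sB$, and define

$$
\theta^{(k)}=\frac{\delta_{3s}r_k+\nu}{\sqrt s},\qquad r_{k+1}=2\delta_{3s}r_k+2\nu.
$$

We show by induction that $F_k:=\operatorname{supp}c^{(k)}\setminus S$ has fewer than $s$ elements and that $\|e^{(k)}\|_2\le r_k+2\sqrt s\Delta$. Both statements hold at $k=0$.

Let $u=z^{(k)}-c^\star=(I-G^\top G)e^{(k)}+G^\top\varepsilon$. For $F\subseteq S^c$ with $|F|\le s$, the set $S\cup F\cup F_k$ has at most $3s$ elements. Hence

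$$
\|u_{S\cup F}\|_2\le\delta_{3s}\|e^{(k)}\|_2+\sqrt{1+\delta_{3s}}\,\delta\le\sqrt s\,(\theta^{(k)}+\Delta). \tag{14}
$$

Every $i\in F_{k+1}$ has $|u_i|>\theta^{(k)}+\Delta$. If there were $s$ such indices, they would contradict (14). Thus $|F_{k+1}|<s$.

Lemma 1 gives $|e_i^{(k+1)}|\le|u_i|$ off $S$ and $|e_i^{(k+1)}|\le|u_i|+\theta^{(k)}+\Delta$ on $S$. Applying (14) with $F=F_{k+1}$ yields

$$
\|e^{(k+1)}\|_2\le2\sqrt s\,(\theta^{(k)}+\Delta)=r_{k+1}+2\sqrt s\Delta.
$$

Solving the recursion for $r_k$ proves (a).

**(b)** Applying (8) to a basis vector gives $\kappa\|G\|_2\ge1$, so $\zeta\le1/288$. Choose the thresholds by

$$
\Theta:=\sqrt s\,\theta^{(k)}=\frac{4\zeta R_k}{1-\rho}.
$$

The definition of $R_k$ ensures

$$
\sqrt s\,\Delta\le(1-\rho)\Theta/2,\qquad \beta\delta\le\kappa\Theta. \tag{15}
$$

Assume $\|e^{(k)}\|_2\le R_k$, which holds at $k=0$. Write $e=e^{(k)}$, $v=e^{(k+1)}$, $g=\|Gv\|_2$ and $t=\|v_{S^c}\|_1/\sqrt s$. Let $H=I-\beta G^\top G$, so that $0\preceq H\preceq I$. Summing Lemma 1(iii) over the coordinates gives

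$$
\langle He+\beta G^\top\varepsilon-v,\ v\rangle\ge\theta^{(k)}\|v_{S^c}\|_1-(\theta^{(k)}+\Delta)\|v_S\|_1.
$$

Also $2\langle He,v\rangle\le e^\top He+v^\top Hv\le R_k^2+\|v\|_2^2-\beta g^2$. Combining these inequalities with (8) and (15),

$$
\begin{aligned}
\|v\|_2^2+\beta g^2&\le R_k^2+2\kappa\Theta g+(3-\rho)\Theta(\rho t+\kappa g)-2\Theta t\\
&\le R_k^2+5\kappa\Theta g-(1-\rho)\Theta t.
\end{aligned} \tag{16}
$$

Let $S_1$ index the $s$ entries of $v_{S^c}$ that are largest in modulus, or all of them if there are fewer. Two applications of (8) give

$$
\|v_S\|_2\le t+\kappa g,\qquad \|v_{S_1}\|_2\le\|v_S\|_2+t+\kappa g.
$$

Each remaining entry is at most $\|v_{S^c}\|_1/s$ in modulus, so together they have Euclidean norm at most $t$. Therefore $\|v\|_2\le4t+3\kappa g$. Substituting the resulting lower bound on $t$ into (16),

$$
\|v\|_2^2+\zeta R_k\|v\|_2\le R_k^2+6\kappa\Theta g-\beta g^2\le R_k^2+\frac{9\kappa^2\Theta^2}{\beta}=\Big(1+\frac\zeta2\Big)R_k^2.
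$$

The function $x^2+\zeta x$ is increasing for $x\ge0$ and exceeds $1+\zeta/2$ at $x=1-\zeta/6$. Hence $\|v\|_2\le(1-\zeta/6)R_k\le R_{k+1}$, which completes the induction. □
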